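# On the tradeoff of average delay and average power for links with memory: exact asymptotics and the arithmetic of the arrival rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a slotted link with a single fade state on which each transmission raises the energy needed by later ones. Packets arrive in bounded IID batches with mean $\lambda$ and positive variance. The transmit power is a sum of convex functions of the numbers of packets served in windows of recent slots, with curvatures that are positive for long windows and decay regularly with the window length. Power control against an exponentially decaying echo is an example. For every $\lambda$ between zero and the maximum service rate, and over all scheduling policies, we determine the minimum average delay up to a factor $1+o(1)$ as the excess $V$ of the average power over its infimum tends to zero. The answer is the value of an explicit variational problem, and it depends on how well $\lambda$ is approximated by fractions. For rational $\lambda$ it is an explicit multiple of $1/V$. For almost every $\lambda$ it is $(\log(1/V))^{3+o(1)}$ when the memory decays exponentially, and $V^{-2/(\kappa+3)+o(1)}$ when the interaction at lag $t$ decays as $t^{-\kappa}$, $\kappa>1$. In both cases we also find the upper growth exponent at every irrational rate. Finally, we identify a memoryless real valued queueing model that is asymptotically exact for these links.

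## I. Introduction

A transmitter can save power by holding packets back. Let $c(\lambda)$ be the least average power that supports an arrival rate $\lambda$. We ask how fast the delay must grow when the allowed power is $c(\lambda)+V$ and $V\downarrow0$.

When the power in a slot depends only on that slot, the known answers follow the shape of $c$ near $\lambda$. Positive curvature leads to the square root law of Berry and Gallager [2]. Vineeth and Mukherji [1] emphasized that whole packets make $c$ piecewise linear. For monotone policies they obtained a lower bound of order $1/V$ at a corner of $c$, and of order $\log(1/V)$ between two corners. They explained these orders through a birth-death model, and left open the rigorous connection between that model and the slotted queue. They also showed that a real valued approximation can predict the wrong order unless its power function is chosen with care.

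Echoes, amplifier heating and battery fatigue all make the cost of a transmission depend on earlier ones. For the model of such memory studied here, whole packets produce a corner of $c$ at every rational number. An irrational rate is then neither at a corner nor on a linear piece, and $c$ is not smooth on any interval. We determine the tradeoff for these links at every arrival rate, including the leading constant, with no restriction on the policy.

### A. Related work

Table I lists the results closest to ours. In each of them the power has no memory.

| Shape of $c$ at $\lambda$ | Upper bound on delay | Lower bound on delay |
|---|---|---|
| Positive curvature | $O(V^{-1/2}\log(1/V))$ [3] | $\Omega(V^{-1/2})$ [2] |
| Linear, between two corners | $O(\log(1/V))$ [3] | $\Omega(\log(1/V))$, monotone policies [1] |
| Isolated corner | $O(1/V)$ [3] | $\Omega(1/V)$, monotone policies [1] |

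*Table I: Earlier asymptotic results.*

Tradeoff curves have also been computed by linear programming [4] and studied through Brownian drift control [5]. Qu and Varma [6] give related lower bounds for a queue with a controlled arrival rate.

The problem without a queue is classical. Evenly spaced sequences minimize convex interaction costs, as shown by Hubbard [7] for lattice gases and by Hajek [8] for admission sequences; see also [9]. Bak and Bruinsma [10] showed that the resulting energy has a corner at every rational density. Formula (3) below is a form of these results, and our rounding is the usual construction of evenly spaced sequences. We know of no earlier work on the delay needed to approach this minimum under random arrivals.

Two further ideas are borrowed. We bound the stationary distribution by drift identities for truncated test functions, as in [11] and [1, Section IV-D]. We also let the service rate depend on the rank of the queue length within its own distribution. The continuous counterpart of this is a diffusion driven by its distribution function, as in [12].

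### B. Overview of the paper

Section II describes the link. Section III defines the tradeoff problem, a real valued model and a variational problem. Section IV collects the tools. Section V proves that the three problems have asymptotically equal values (Theorem V.1) and evaluates that value. Section VI summarizes the results and their limits. The proofs are in the appendices.

### C. Notation and conventions

We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants. Constants may depend on the link and the arrival distribution, and $C$ may change from line to line. Logarithms are natural. The $p$-quantile of $X$ is $\inf\{y:\Pr\{X\le y\}\ge p\}$.

For irrational $\lambda$, let
$$
\Delta_n^-=\min_{j\le n}\Big(\lambda-\frac{\lfloor j\lambda\rfloor}{j}\Big),\qquad
\Delta_n^+=\min_{j\le n}\Big(\frac{\lceil j\lambda\rceil}{j}-\lambda\Big),\qquad
\mu^\pm=\limsup_{n\to\infty}\frac{\log(1/\Delta_n^\pm)}{\log n}.
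$$
Both $\mu^\pm$ are at least 2, and $\mu=\max(\mu^-,\mu^+)$ is the irrationality exponent of $\lambda$. One has $\mu=2$ for almost every $\lambda$ [13] and for every algebraic irrational [14]. We call $\lambda$ *badly approximable* if $\inf_n n^2\Delta_n^\pm>0$ for both signs.

## II. System model

### A. Integer valued queue length evolution

The arrivals $A[1],A[2],\dots$ are IID on $\{0,\dots,A_{\max}\}$, with mean $\lambda\in(0,S_{\max})$ and variance $\sigma^2>0$. The integer $S_{\max}$ is the largest batch that can be served. The queue obeys
$$
Q[m]=Q[m-1]-S[m]+A[m],\qquad Q[0]=0. \tag{1}
$$
A policy chooses the integer $S[m]\in[0,\min(Q[m-1],S_{\max})]$ using $A[1],\dots,A[m-1]$ and independent randomness. It need not be stationary or monotone.

Set $S[m]=0$ for $m\le0$, and let $W_n[m]=S[m]+\dots+S[m-n+1]$. The power in slot $m$ is
$$
P[m]=P_0S[m]+\sum_{n\ge1}\ \sum_{1\le k<nS_{\max}}b(n,k)\,(W_n[m]-k)^+, \tag{2}
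$$
where $P_0\ge0$ and $b(n,k)\ge0$. An *index* is a pair $(n,k)$ in the range of this sum. Thus each window length contributes a convex function of the window count. Throughout the paper we assume:

**(M)** There are $\delta>0$, $C_0\ge1$ and a positive sequence $\beta_n$, with $n^{3+\delta}\beta_n$ eventually non-increasing, such that
$$
\beta_n\le b(n,k)\le C_0\,\beta_{\lceil n/C_0\rceil}
$$
for all indices with $n$ sufficiently large.

In particular $\sum_{n,k}n\,b(n,k)<\infty$. We call this the I-model with memory. The I-model of [1] with one fade state is the case $b(n,k)=0$ for $n\ge2$, which (M) excludes.

For a policy $\gamma$, let $\overline P(\gamma)$ and $\overline Q(\gamma)$ be the upper limits of $M^{-1}\sum_{m=1}^M\mathbb EP[m]$ and $M^{-1}\sum_{m=1}^M\mathbb EQ[m]$.

### B. Examples

Let $t_i$ be the slot in which the $i$th packet is sent. Suppose that this packet needs energy
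$$
P_0+\sum_{1\le k<i}J_k(t_i-t_{i-k}),
$$
where each $J_k$ is convex and decreases to zero. Put $b(n,k)=J_k(n-1)-2J_k(n)+J_k(n+1)$, so that $J_k(t)=\sum_nb(n,k)(n-t)^+$.

Now $(n-(t_i-t_{i-k}))^+$ counts the windows of length $n$ that contain packets $i-k,\dots,i$. A window with $W$ packets contains $(W-k)^+$ such runs. Hence the energy spent up to slot $M$ differs from $\sum_{m\le M}P[m]$ only through windows that end after $M$. The difference is at most $S_{\max}\sum n\,b(n,k)\min(n,M)=o(M)$, so the two average powers agree.

**Example 1 (exponential echo).** Let $S_{\max}=1$. To hold a fixed ratio of signal to noise plus echo, the transmitter uses the power
$$
p[m]=S[m]\Big(1+h\sum_{j\ge1}\rho^{j-1}p[m-j]\Big),\qquad h,\rho>0,\quad \rho+h<1.
$$
Solving the recursion gives $P_0=1$ and $J_k(t)=h(\rho+h)^{k-1}\rho^{t-k}$. Therefore
$$
b(n,k)=h(1-\rho)^2(\rho+h)^{k-1}\rho^{n-k-1},
$$
and (M) holds with $\beta_n$ proportional to $\rho^n$.

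**Example 2 (power law memory).** Let $S_{\max}=1$ and $J_k(t)=t^{-\kappa}$ for $t\ge1$, with $\kappa>1$. Then $b(n,k)\asymp n^{-\kappa-2}$, and (M) holds with $\delta=\kappa-1$.

## III. Problem formulation

### A. The tradeoff problem

From now on $r$ ranges over the rationals in $(0,S_{\max})$. Define, for real $s$,
$$
c(s)=P_0s+\sum_r w_r(s-r)^+,\qquad w_r=\sum_{(n,k):\,k/n=r}n\,b(n,k). \tag{3}
$$
By (M), every $w_r$ is positive and $w=\sum_rw_r$ is finite. So $c$ is convex, non-decreasing and Lipschitz, and its slope jumps by $w_r$ at $r$. Lemma IV.2 and Theorem V.1 show that $c(\lambda)$ is the infimum of the average power over policies with finite average queue length.

Our object of study is
$$
Q^*(V)=\inf\{\overline Q(\gamma):\overline P(\gamma)\le c(\lambda)+V\},\qquad V\downarrow0.
$$
Following Little's law, the minimum average delay is $Q^*(V)/\lambda$.

### B. A real valued model without memory

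The R-model has the same arrivals and also starts empty. Its queue obeys $Y[m]=Y[m-1]-R[m]+A[m]$, where $R[m]$ is any real number in $[0,\min(Y[m-1],S_{\max})]$. Its power in slot $m$ is $c(R[m])$. Let $Q_R^*(V)$ be its minimum average queue length under the power constraint $c(\lambda)+V$.

### C. A variational problem

A *profile* is a concave function $L:(0,1)\to(0,\infty)$. For a profile, $L(p)/p$ is non-increasing and $L(p)/(1-p)$ is non-decreasing. Put
$$
\ell_r(p)=\begin{cases}(\lambda-r)p,&r\le\lambda,\\ (r-\lambda)(1-p),&r\ge\lambda,\end{cases}
\qquad a_r(L)=\sup_{0<p<1}\,[L(p)-\ell_r(p)]\ \ge0.
$$
Define
$$
\mathcal C(L)=\sum_rw_r\,a_r(L),\qquad
\mathcal Q(L)=\frac{\sigma^2}{2}\int_0^1\frac{1-p}{L(p)}\,dp,
$$
$$
D(V)=\inf\{\mathcal Q(L):L\text{ a profile with }\mathcal C(L)\le V\}. \tag{4}
$$

## IV. Asymptotic analysis - Preliminaries

The results of this section are proved in Appendix A. For a random variable $R$ with mean $\lambda$, let
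$$
d_r(R)=\mathbb E(R-r)^+-(\lambda-r)^+=\begin{cases}\mathbb E(r-R)^+,&r\le\lambda,\\ \mathbb E(R-r)^+,&r\ge\lambda.\end{cases}
$$

### A. Properties of $D(V)$

**Lemma IV.1.**

(i) $\mathcal C$ is non-decreasing in $L$, and $D(tV)\le D(V)/t$ for $0<t\le1$.

(ii) If $L(0+)=L(1-)=0$, then $\mathcal C(L)=\int_0^1c(\lambda-L'(p))\,dp-c(\lambda)$.

(iii) For every $r$,
$$
\frac{\sigma^2}{4(|\lambda-r|+V/w_r)}\le D(V)\le\frac{\sigma^2w}{4V}. \tag{5}
$$

(iv) $D(V)/\log(1/V)\to\infty$ as $V\downarrow0$.

### B. Two reductions

The first reduction replaces an arbitrary policy by a stationary process.

**Lemma IV.2.** If $\overline Q(\gamma)<\infty$, there is a stationary process $(Q[m],S[m],A[m])_{m\in\mathbb Z}$ that obeys the recursion in (1) and the constraints on $S[m]$, and has the following properties. The variable $A[m]$ has the arrival distribution and is independent of $(Q[j-1],S[j])_{j\le m}$. Moreover $\mathbb EQ\le\overline Q(\gamma)$, $\mathbb ES=\lambda$, and
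$$
\sum_{n,k}n\,b(n,k)\,d_{k/n}(W_n/n)\le\overline P(\gamma)-c(\lambda). \tag{6}
$$

The second shows that a real valued policy can be run on the link without loss.

**Lemma IV.3.** $Q^*(V)\le Q^*_R(V)$ for all $V>0$.

### C. Bounds on the stationary distribution

Consider the process of Lemma IV.2, and let $x(p)$ be the $p$-quantile of $Q$. For an index $i=(n,k)$, put
$$
\epsilon_i=|\lambda-k/n|,\qquad d_i=d_{k/n}(W_n/n),\qquad \Lambda_i(p)=d_i+\ell_{k/n}(p).
$$
Each index forces the quantiles apart, up to an error proportional to its window length.

**Proposition IV.4.** There is a constant $K$, depending only on $A_{\max}$, $S_{\max}$ and $\sigma$, such that whenever $\epsilon_i\le1/K$ and $0<p<p'<1$,
$$
\frac{\sigma^2}{2}(p'-p)\le\big(x(p')-x(p)+Kn\big)\,\frac{p'}{p}\Big(1+\frac{K\epsilon_i}{1-p}\Big)\Lambda_i(p). \tag{7}
$$

The error $Kn$ makes (7) useless for long windows. The next lemma shows that these carry a negligible share of the weight on each side of $\lambda$. Let
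$$
w^-(\epsilon)=\sum_{\lambda-\epsilon\le r\le\lambda}w_r,\qquad
w^+(\epsilon)=\sum_{\lambda\le r\le\lambda+\epsilon}w_r,\qquad
T_\theta(\epsilon)=\sum_{i:\ \epsilon_i\le\epsilon,\ n\ge\theta/\epsilon}n\,b(n,k).
$$

**Lemma IV.5.** For every $\theta>0$ and both signs, $T_\theta(\epsilon)/w^\pm(\epsilon)\to0$ as $\epsilon\downarrow0$.

## V. Asymptotic analysis

We first explain (4) informally. Suppose that the queue is served at a rate $s(p)$ close to $\lambda$ when it stands at its $p$-quantile. The upward flow across that level is $L(p)=\int_0^p(\lambda-s(u))\,du$. In equilibrium this flow balances diffusion, so the density at that level is $2L(p)/\sigma^2$. The mean queue length is then $\mathcal Q(L)$. If packets are evenly spaced at the current rate, the excess power is $\mathcal C(L)$, by Lemma IV.1(ii).

This is the birth-death picture of [1], written in quantile coordinates. It ignores the memory of the link, and it presumes that the scheduler changes its rate slowly. Our main result is that it is nevertheless exact to first order.

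**Theorem V.1.** Assume (M). For every $\lambda\in(0,S_{\max})$ and every bounded IID arrival process with mean $\lambda$ and variance $\sigma^2>0$,
$$
Q^*(V)\sim Q_R^*(V)\sim D(V)\qquad\text{as }V\downarrow0.
$$

The proof is in Appendices B.1 and B.2. The following three propositions evaluate $D(V)$, and are proved in Appendices B.3 to B.5.

### A. Rational arrival rates

**Proposition V.2.** If $\lambda$ is rational, then $Q^*(V)\sim\sigma^2w_\lambda/(4V)$.

### B. Irrational rates and exponential memory

Suppose that a fraction near $\lambda$ with denominator $n$ has weight about $e^{-\alpha n}$. At queue levels of probability about $Ve^{\alpha n}$, the scheduler can afford to slow down to $\lambda-\Delta_n^-$, but no further. Reducing that probability by a further factor $e^\alpha$ takes a reserve of about $\alpha\sigma^2/(2\Delta_n^-)$ packets. Typically $\Delta_n^-$ is near $n^{-2}$, so summing over $n$ suggests a cubic law in $\log(1/V)$.

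**Proposition V.3.** Let $\lambda$ be irrational. In addition to (M), suppose that $b(n,k)\le Ce^{-n/C}$ for all indices, and that for some $\alpha>0$ we have $b(n,k)\asymp e^{-\alpha n}$ when $n$ is large and $|k-n\lambda|\le1$. Put
$$
N=\frac{\log(1/V)}{\alpha},\qquad F(x)=\alpha\sum_{n\le x}\frac1{\Delta_n^-}+\frac1{\Delta^+_{\lfloor x\rfloor}}.
$$

(i) If $\mu<\infty$, then for some constant $C$,
$$
(1-o(1))\,F(N-C\log N)\le\frac{2}{\sigma^2}Q^*(V)\le(1+o(1))\,F(N+C\log N).
$$

(ii) If $\mu=2$, then
$$
Q^*(V)\sim\frac{\alpha\sigma^2}{2}\sum_{n\le N}\frac1{\Delta_n^-}=\big(\log(1/V)\big)^{3+o(1)}. \tag{8}
$$
If $\lambda$ is badly approximable, then $Q^*(V)\asymp\log^3(1/V)$.

(iii) For every irrational $\lambda$,
$$
\limsup_{V\downarrow0}\frac{\log Q^*(V)}{\log\log(1/V)}=\max(\mu^-+1,\ \mu^+)\ \ge3.
$$

Fractions below $\lambda$ matter more than those above it, because the queue has a hard boundary only at zero. Example 1 satisfies the hypotheses at every irrational $\lambda$, with
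$$
\alpha=\lambda\log\frac1{\rho+h}+(1-\lambda)\log\frac1\rho .
$$

### C. Irrational rates and power law memory

**Proposition V.4.** Let $\lambda$ be irrational, and suppose that $b(n,k)\asymp n^{-\kappa-2}$ for large $n$, uniformly in $k$, where $\kappa>1$. Then
$$
\limsup_{V\downarrow0}\frac{\log Q^*(V)}{\log(1/V)}=\frac{\mu}{\mu+\kappa+1},
$$
where the right side is 1 if $\mu=\infty$. If $\mu=2$, then $Q^*(V)=V^{-2/(\kappa+3)+o(1)}$. If $\lambda$ is badly approximable, then $Q^*(V)\asymp V^{-2/(\kappa+3)}$.

The exponent at almost every rate is thus below $1/2$, and it tends to $1/2$ as $\kappa\downarrow1$.

### D. Numerical examples

Consider the echo link of Example 1. At $\lambda=1/2$, Proposition V.2 gives
$$
Q^*(V)\sim\frac{\sigma^2h(1-\rho)^2}{2\,(1-\rho(\rho+h))^2}\cdot\frac1V .
$$

Now let $\lambda=1/\phi$, where $\phi=(1+\sqrt5)/2$. The best approximations from below are $1/2,\ 3/5,\ 8/13,\dots$. Their denominators $q$ grow by a factor tending to $\phi^2$, and their errors are asymptotic to $1/(\sqrt5q^2)$. For $N=tq$ with $1\le t\le\phi^2$, formula (8) becomes
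$$
Q^*(V)\sim\frac{\sigma^2\log^3(1/V)}{2\alpha^2}\cdot\frac{\sqrt5\,\big(t-1+1/(4\phi^2)\big)}{t^3}.
$$
The last factor oscillates between $0.2135\ldots$ and $0.4049\ldots$. So $Q^*(V)/\log^3(1/V)$ is bounded but has no limit.

## VI. Summary and conclusions

For links of the form (2) that satisfy (M), the minimum average queue length is asymptotic to the value of (4) at every arrival rate. Table II collects the consequences.

| Arrival rate | Exponential memory (Prop. V.3) | Power law memory (Prop. V.4) |
|---|---|---|
| Rational | $\sim\sigma^2w_\lambda/(4V)$ | $\sim\sigma^2w_\lambda/(4V)$ |
| Badly approximable | $\asymp\log^3(1/V)$ | $\asymp V^{-2/(\kappa+3)}$ |
| $\mu=2$ | $(\log(1/V))^{3+o(1)}$ | $V^{-2/(\kappa+3)+o(1)}$ |
| Any irrational | upper exponent $\max(\mu^-+1,\mu^+)$ in $\log(1/V)$ | upper exponent $\mu/(\mu+\kappa+1)$ in $1/V$ |

*Table II: Growth of $Q^*(V)$ over all policies.*

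For these links the bounded and logarithmic regimes of [1] never occur. The recommendation in [1], to base a real valued approximation on the convex envelope of the integer cost, has an exact counterpart here: the memoryless model with power function $c$.

The results are for a single fade state and IID arrivals. They hold at each fixed $\lambda$, and we make no claim of uniformity in $\lambda$. The policies that attain them use the exact arrival distribution.

## Appendix A. Proofs for Section IV

In both appendices, $K_0=\max(A_{\max},S_{\max})$.

### A.1. Proof of Lemma IV.1

(i) Monotonicity is immediate. Since $\ell_r\ge0$, we have $a_r(tL)\le t\,a_r(L)$, while $\mathcal Q(tL)=\mathcal Q(L)/t$.

(ii) Let $U$ be uniform on $(0,1)$ and $R=\lambda-L'(U)$. Then $\mathbb ER=\lambda$, so (3) gives $\mathbb Ec(R)-c(\lambda)=\sum_rw_rd_r(R)$. For $r\le\lambda$, since $L'$ is non-increasing,
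$$
d_r(R)=\int_0^1\big(L'-(\lambda-r)\big)^+=\sup_p\int_0^p\big(L'-(\lambda-r)\big)=a_r(L).
$$
For $r>\lambda$ the same argument applies, with integrals over $(p,1)$.

(iii) A feasible profile satisfies
$$
L(p)\le V/w_r+\ell_r(p)\qquad\text{for all }r\text{ and }p. \tag{9}
$$
This gives the lower bound. The constant profile $V/w$ gives the upper bound.

(iv) For $r<\lambda$, (9) gives $\liminf D(V)/\log(1/V)\ge\sigma^2/(2(\lambda-r))$. Let $r\uparrow\lambda$. ∎

### A.2. Proof of Lemma IV.2

Extend the process by zeros to negative times, and view it from a slot chosen uniformly in $\{1,\dots,M\}$. Since $\overline Q(\gamma)<\infty$ and all increments are bounded, the resulting laws are tight in the product topology. Any subsequential limit as $M\to\infty$ is stationary.

The variables are discrete, so the recursion, the constraints and the stated independence pass to the limit. Fatou's lemma gives $\mathbb EQ\le\overline Q(\gamma)$, and then (1) gives $\mathbb ES=\lambda$. Each term of (2) is bounded and non-negative, so
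$$
\overline P(\gamma)\ge P_0\lambda+\sum_{n,k}n\,b(n,k)\,\mathbb E(W_n/n-k/n)^+ .
$$
Subtracting $c(\lambda)$ gives (6). ∎

### A.3. Proof of Lemma IV.3

Simulate an R-model policy using the actual arrivals. Draw one independent $\xi$, uniform on $[0,1)$, and set
$$
Q[m]=\lfloor Y[m]+\xi\rfloor,\qquad S[m]=Q[m-1]-\lfloor Y[m-1]-R[m]+\xi\rfloor .
$$
As $A[m]$ is an integer, (1) holds. Also $0\le S[m]\le\min(Q[m-1],S_{\max})$, $\mathbb EQ[m]=\mathbb EY[m]$ and $\mathbb ES[m]=\mathbb ER[m]$.

Put $Y[j]=R[j]=0$ for $j\le0$, and $Z=R[m]+\dots+R[m-n+1]$. Then
$$
W_n[m]=\lfloor Y[m-n]+\xi\rfloor-\lfloor Y[m-n]-Z+\xi\rfloor .
$$
Given the R-model process, this variable takes only the values $\lfloor Z\rfloor$ and $\lceil Z\rceil$, and has mean $Z$. The function $(\cdot-k)^+$ is affine between consecutive integers. Therefore
$$
\mathbb E(W_n[m]-k)^+=\mathbb E(Z-k)^+\le\sum_{j=m-n+1}^m\mathbb E(R[j]-k/n)^+ .
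$$
Multiplying by $b(n,k)$ and summing gives $\sum_{m\le M}\mathbb EP[m]\le\sum_{m\le M}\mathbb Ec(R[m])$. ∎

### A.4. Proof of Proposition IV.4

Write $r=k/n$ and $\epsilon=\epsilon_i$. Define a smoothed queue
$$
Y[m]=Q[m]+\frac1n\sum_{j=0}^{n-1}(n-1-j)\,S[m-j].
$$
Then $0\le Y[m]-Q[m]\le nS_{\max}$ and $Y[m]-Y[m-1]=A[m]-W_n[m]/n$. Abbreviate $Y=Y[m-1]$ and $R=W_n[m]/n$. The arrival $A[m]$ is independent of $(Y,R)$, we have $\mathbb ER=\lambda$, and $|A[m]-R|\le K_0$.

For any random variable $X\in[0,1]$,
$$
\mathbb E[X(\lambda-R)]\le\Lambda_i(\mathbb EX). \tag{10}
$$
For $r\le\lambda$ this follows from $X(\lambda-R)\le X(\lambda-r)+(r-R)^+$. For $r>\lambda$, the left side equals $\mathbb E[(1-X)(R-\lambda)]$, and $(1-X)(R-\lambda)\le(1-X)(r-\lambda)+(R-r)^+$.

Given $y\le y'$, let $\chi$ equal 1 up to $y-K_0$, equal 0 from $y'+K_0$ on, and be affine in between. Let $f'=-\chi$. The function $f$ is convex and is bounded on $[0,\infty)$. It is exactly quadratic along every step that starts in $[y,y']$. Moreover $\mathbb E[(A[m]-R)^2\mid Y,R]\ge\sigma^2$. So $\mathbb Ef(Y[m])=\mathbb Ef(Y[m-1])$ and (10) give
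$$
\frac{\sigma^2}{2}\Pr\{y\le Y\le y'\}\le(y'-y+2K_0)\,\Lambda_i(\mathbb E\chi(Y)), \tag{11}
$$
where $\Pr\{Y\le y-K_0\}\le\mathbb E\chi(Y)\le\Pr\{Y<y'+K_0\}$.

Now let $y$ and $y'$ be the $p$- and $p'$-quantiles of $Y$. The probability in (11) is at least $p'-p$, and $y'-y\le x(p')-x(p)+nS_{\max}$. It remains to bound $\Lambda_i(\mathbb E\chi(Y))$. Let $C_1=6K_0/\sigma^2$.

*Case $r\le\lambda$.* Here $\Lambda_i$ has slope $\epsilon$. Put $g_j=\Lambda_i(\Pr\{Y<y'+jK_0\})$ for $j\ge0$. Applying (11) to the interval $[y'+jK_0,\,y'+(j+1)K_0]$ gives
$$
g_{j+1}-g_j\le C_1\epsilon\,g_{j+2}.
$$
The number $G=\sup_j2^{-j}g_j$ is finite, and summation gives $g_j\le g_0+4C_1\epsilon G\,2^j$. If $8C_1\epsilon\le1$, it follows that $G\le2g_0$, and then $g_1\le(1+8C_1\epsilon)g_0$. Finally,
$$
\Lambda_i(\mathbb E\chi(Y))\le g_1,\qquad g_0\le\Lambda_i(p')\le(p'/p)\Lambda_i(p).
$$

*Case $r>\lambda$.* Here $\Lambda_i$ has slope $-\epsilon$, and is at most $\Lambda_i(p)/(1-p)$ on $[0,1]$. Applying (11) to $[y-K_0,y]$ bounds the probability of that interval by $C_1\Lambda_i(p)/(1-p)$. Hence $\mathbb E\chi(Y)\ge p-C_1\Lambda_i(p)/(1-p)$, and
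$$
\Lambda_i(\mathbb E\chi(Y))\le\Big(1+\frac{C_1\epsilon}{1-p}\Big)\Lambda_i(p).
$$

Both cases give (7) with $K=\max(3K_0,8C_1)$. ∎

### A.5. Proof of Lemma IV.5

If $\lambda$ is rational, then $w^\pm(\epsilon)\ge w_\lambda>0$, while $T_\theta(\epsilon)$ is bounded by the tail of a convergent series.

Let $\lambda$ be irrational. Fix $0<\zeta<\min(1,\theta/C_0)$, and put $H=\lfloor\zeta/\epsilon\rfloor$ with $\epsilon$ small. For $n\ge\theta/\epsilon$, (M) gives
$$
b(n,k)\le C_0\beta_H(C_0H/n)^{3+\delta}.
$$
At most $(2+1/\theta)n\epsilon$ values of $k$ satisfy $|k/n-\lambda|\le\epsilon$. Summing over $n$,
$$
T_\theta(\epsilon)\le C\epsilon^{1+\delta}H^{3+\delta}\beta_H\le C\zeta^{1+\delta}H^2\beta_H,
$$
where $C$ depends on $\theta$ but not on $\zeta$.

The fractional parts of $n\lambda$ are equidistributed [13]. So for small $\epsilon$, at least $\zeta H/10$ integers $n\in[H/2,H]$ satisfy $n\lambda-\lfloor n\lambda\rfloor\le\zeta/4$. For each of them, $\lfloor n\lambda\rfloor/n\in[\lambda-\epsilon,\lambda]$ and $n\,b(n,\lfloor n\lambda\rfloor)\ge H\beta_H/2$. Thus $w^-(\epsilon)\ge\zeta H^2\beta_H/20$. Using $\lceil n\lambda\rceil$ gives the same bound for $w^+$.

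The upper limit of each ratio is therefore at most $20C\zeta^\delta$. Let $\zeta\downarrow0$. ∎

## Appendix B. Proofs for Section V

By Lemma IV.3, Theorem V.1 follows from a lower bound on $Q^*$ and an upper bound on $Q_R^*$.

### B.1. Proof that $Q^*(V)\ge(1-o(1))D(V)$

Fix a small $\eta>0$, and choose constants in the following order.

- Choose an integer $t$ with $\Gamma=(1+\eta^2)^t\ge\eta^{-2}$.
- Choose $\theta>0$ with $32Kt\theta\le\eta\sigma^2$ and $4K\Gamma\theta\le\eta^3\sigma^2$.
- By Lemma IV.5, choose $0<\epsilon_0\le\eta^2/(2K)$ with $T_\theta(\epsilon)\le\eta\,w^\pm(\epsilon)$ for all $0<\epsilon\le\epsilon_0$.

Write $D=D(V)$ and $\epsilon_*=\sigma^2/(16D)$. For small $V$ we have $\epsilon_*\le\epsilon_0$.

Consider a policy with $\overline P\le c(\lambda)+V$. We may assume $\overline Q\le D$, and we pass to the process of Lemma IV.2. Put $\tilde\epsilon_i=\max(\epsilon_i,\epsilon_*)$. An index $i=(n,k)$ with $\epsilon_i\le\epsilon_0$ is *short* if $n\tilde\epsilon_i\le\theta$, and *long* otherwise. There are finitely many short indices, and their lines $\Lambda_i$ are positive on $(0,1)$ by (7). Define
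$$
L_1=\min_{i\text{ short}}\Lambda_i,\qquad L(p)=\min\{L_1(p),\ V^2+\epsilon_0p,\ \epsilon_0(1-p)\}.
$$
If there is no short index, take $L_1=\infty$ and $\mathcal Q(L_1)=0$. The function $L$ is a profile. We bound $\mathcal Q(L)$ and then $\mathcal C(L)$. Below, the constants in $O(\eta)$ are absolute.

**Step 1: $\mathcal Q(L)\le\overline Q+O(\eta)D$.** Let $p_j=(1-\eta)(1+\eta^2)^{-j}$ and $x_j=x(p_j)$ for $j\ge0$. Put
$$
u_j=\frac{\sigma^2\eta^2p_j}{2L_1(p_j)},\qquad \Sigma_J=\sum_{j=1}^J(1-p_j)u_j .
$$
The function $(1-p)/L_1(p)$ is non-increasing, and $p_{j-1}-p_j=\eta^2p_j$. Hence
$$
(1-\eta)\,\mathcal Q(L_1)\le\frac{\sigma^2}{2}\int_0^{1-\eta}\frac{1-p}{L_1(p)}\,dp\le\sup_J\Sigma_J. \tag{12}
$$

For $j\ge1$, let $i$ be a short index attaining $L_1(p_j)$, and let $n_j$ be its window length. Proposition IV.4 with $p=p_j$ and $p'=p_{j-1}$ gives
$$
u_j\le(1+\eta)(x_{j-1}-x_j)+2Kn_j. \tag{13}
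$$
There are three kinds of $j$.

(a) *$j\le t$.* Since $n_j\le\theta/\epsilon_*$, the errors $2Kn_j$ add up to at most $32Kt\theta D/\sigma^2\le\eta D$.

(b) *$j>t$ and $\Lambda_i(\Gamma p_j)\le2\Lambda_i(p_j)$.* Since $\Gamma p_j=p_{j-t}$, we have $L_1(p_{j-t})\le2L_1(p_j)$. Thus
$$
u_j\le2u_{j-t}/\Gamma\le2\eta(1-p_{j-t})u_{j-t}.
$$
The whole contribution of these $j$ to $\Sigma_J$ is at most $2\eta\Sigma_J$.

(c) *$j>t$ and $\Lambda_i(\Gamma p_j)>2\Lambda_i(p_j)$.* The slope of $\Lambda_i$ must then satisfy $\epsilon_i\Gamma p_j>L_1(p_j)$. So $n_j\le\theta/\epsilon_i\le\theta\Gamma p_j/L_1(p_j)$, which gives $2Kn_j\le\eta u_j$.

Use (13) in cases (a) and (c). We have $1-p_j\le(1+\eta)(1-p_{j-1})$. We also have $\sum_j(1-p_{j-1})(x_{j-1}-x_j)\le\mathbb EQ$, because $\Pr\{Q>y\}\ge1-p_{j-1}$ for $y<x_{j-1}$. Therefore
$$
\Sigma_J\le(1+\eta)^2\,\overline Q+\eta D+3\eta\Sigma_J .
$$
With (12), this gives $\mathcal Q(L_1)\le\overline Q+O(\eta)D$.

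The other two terms in the definition of $L$ add at most $C\epsilon_0^{-1}\log(1/V)$ to $\mathcal Q$. For small $V$ this is at most $\eta D$, by Lemma IV.1(iv).

**Step 2: $\mathcal C(L)\le(1+O(\eta))V$.** Write $\mathcal C(L)=\sum_{n,k}n\,b(n,k)\,a_{k/n}(L)$. This is finite because $L$ is bounded.

For a short index, $L\le\Lambda_i$ gives $a_{k/n}(L)\le d_i$. By (6), short indices contribute at most $V$. Indices with $\epsilon_i>\epsilon_0$ have $a_{k/n}(L)\le V^2$, and contribute at most $wV^2$.

Consider the long indices with $k/n\le\lambda$. Let $a(\epsilon)=\sup_p[L(p)-\epsilon p]$, a non-negative and non-increasing function. Step 1 gives $\sigma^2/(4\sup L)\le\mathcal Q(L)\le2D$, so $\sup L\ge2\epsilon_*$. Consequently
$$
a(\epsilon_*)\ge\sup L-\epsilon_*\ge a(0)/2,
$$
and so $a(\epsilon_i)\le2a(\tilde\epsilon_i)$.

For $\epsilon\le\epsilon_0$, a long index with $\tilde\epsilon_i\le\epsilon$ has $n>\theta/\epsilon$ and is counted in $T_\theta(\epsilon)$. All long indices have $\tilde\epsilon_i\le\epsilon_0$. Hence, for every $\epsilon\ge0$,
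$$
\sum_{i\text{ long}:\ \tilde\epsilon_i\le\epsilon}n\,b(n,k)\le\eta\,w^-(\epsilon).
$$
Such an inequality between distribution functions carries over to integrals of non-negative non-increasing functions. Thus
$$
\sum_{i\text{ long}}n\,b(n,k)\,a(\tilde\epsilon_i)\le\eta\sum_{r\le\lambda}w_r\,a(\lambda-r)\le\eta\,\mathcal C(L).
$$
So the long indices with $k/n\le\lambda$ contribute at most $2\eta\,\mathcal C(L)$. The same argument, with $1-p$ in place of $p$ and $w^+$ in place of $w^-$, covers those with $k/n>\lambda$. Altogether,
$$
\mathcal C(L)\le V+wV^2+4\eta\,\mathcal C(L),
$$
which proves Step 2 for small $V$.

By Step 2 and Lemma IV.1(i), $D\le(1+O(\eta))\mathcal Q(L)$. Step 1 now gives $\overline Q\ge(1-O(\eta))D$. The required smallness of $V$ did not depend on the policy, and $\eta$ is arbitrary. ∎

### B.2. Proof that $Q_R^*(V)\le(1+o(1))D(V)$

Fix $0<\eta<\frac12\min(1,\lambda,S_{\max}-\lambda)$. By Lemma IV.1(i), there is a profile $L_0$ with $\mathcal C(L_0)\le(1-\eta)V$ and $\mathcal Q(L_0)\le(1+2\eta)D(V)$. Put
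$$
L(p)=\min\{L_0(p),\ \eta p,\ \eta(1-p)\},\qquad s(p)=\lambda-L'(p)+V^2 .
$$
For small $V$ we have $|s-\lambda|\le2\eta$, so $s\in[0,S_{\max}]$. Let $U$ be uniform on $(0,1)$. Lemma IV.1 and the Lipschitz property of $c$ give, for small $V$,
$$
\mathbb Ec(s(U))\le c(\lambda)+(1-\eta)V+CV^2\le c(\lambda)+V. \tag{14}
$$

**Step 1: a queue served according to its own rank.** Let $A$ have the arrival distribution and be independent of $U$. For a law on $[0,M]$ with quantile function $x$, consider the law of
$$
\min\{M,\ (x(U)-s(U))^++A\}.
$$
Weak convergence of laws implies almost everywhere convergence of quantile functions. So this defines a continuous map of the compact convex set of laws on $[0,M]$ into itself. By the Schauder–Tychonoff theorem it has a fixed point $\pi_M$.

Let $x$ be the quantile function of $\pi_M$, and put
$$
Y=x(U),\qquad R=\min(Y,s(U)),\qquad Y'=Y-R+A.
$$
Since $\min(M,Y')$ has the law of $Y$, we have $\mathbb ER\le\lambda$. As $\mathbb Es(U)=\lambda+V^2$,
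$$
\mathbb E[s(U)-R]\ge V^2. \tag{15}
$$
The difference $s(U)-R$ is at most $S_{\max}$, and it vanishes unless $Y<S_{\max}$. Hence $x(p_0)\le S_{\max}$ for $p_0=V^2/S_{\max}$.

**Step 2: the quantiles are close together.** We claim that for $0<p<p'<1$,
$$
x(p')-x(p)\le3K_0+\frac{(\sigma^2+4\eta^2)(p'-p)}{2\min_{[p,p']}L}. \tag{16}
$$
Let $y=x(p)$ and $y'=x(p')$. We may assume $y'-y>3K_0$. Let $\chi$ equal 1 up to $y+2K_0$, equal 0 from $y'-K_0$ on, and be affine in between. Let $f'=-\chi$. Since $f$ is constant on $[M,\infty)$, we have $\mathbb Ef(Y')=\mathbb Ef(Y)$.

The second order term in the expansion of $f(Y')-f(Y)$ vanishes unless $y+K_0<Y<y'$. On that event $p<U<p'$ and $R=s(U)$, so $\mathbb E[(A-R)^2\mid U]\le\sigma^2+4\eta^2$. Thus
$$
\mathbb E[\chi(Y)(\lambda-R)]\le\frac{(\sigma^2+4\eta^2)(p'-p)}{2(y'-y-3K_0)} .
$$
Wherever $R\ne s(U)$ we have $\chi(Y)=1$. By (15), the left side is therefore at least $\mathbb E[\chi(x(U))L'(U)]$.

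The function $u\mapsto\chi(x(u))$ is non-increasing, equals 1 for $u\le p$, and equals 0 for $u\ge p'$. Almost everywhere it is a mixture of the indicators of $(0,v]$ with $v\in[p,p']$. So the last expectation is at least $\min_{[p,p']}L$. This proves (16).

**Step 3: the mean.** Define $p_j$ by $p_j/(1-p_j)=(1+\eta)^jp_0/(1-p_0)$. On $[p_j,p_{j+1}]$, each of $p$, $1-p$ and $L(p)$ varies by a factor of at most $1+\eta$. Also $\sum_j(1-p_j)\le C\eta^{-1}\log(1/V)$. By (16),
$$
\begin{aligned}
\mathbb EY&\le x(p_0)+\sum_{j\ge0}(1-p_j)\big(x(p_{j+1})-x(p_j)\big)\\
&\le(1+\eta)^2\,\frac{\sigma^2+4\eta^2}{2}\int_{p_0}^1\frac{1-p}{L(p)}\,dp+C\eta^{-1}\log(1/V).
\end{aligned}
$$
Replacing $L$ by $L_0$ changes the integral by at most $\eta^{-1}(1+\log(1/p_0))$. Hence, uniformly in $M$,
$$
\mathbb EY\le(1+C\eta)D(V)+C\eta^{-1}\log(1/V). \tag{17}
$$

**Step 4: the policy.** By (17), the laws $\pi_M$ have a subsequential limit $\pi$ as $M\to\infty$, and its mean obeys the same bound. Let $x$ now be the quantile function of $\pi$. Passing to the limit in the fixed point equation shows that $(x(U)-s(U))^++A$ has law $\pi$.

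Draw $Y[0]$ from $\pi$. In slot $m$, draw $U[m]$ from the conditional law of $U$ given $x(U)=Y[m-1]$, and serve $R[m]=\min(Y[m-1],s(U[m]))$. By induction, $U[m]$ is uniform and $Y[m]$ has law $\pi$. Since $c$ is non-decreasing, (14) bounds the expected power in every slot.

To start from an empty queue, treat the initial amount $Y[0]$ as fictitious. It is served first and is not actually transmitted. This can only lower the queue length and the power. So (17) bounds $Q_R^*(V)$. Apply Lemma IV.1(iv), and then let $\eta\downarrow0$. ∎

### B.3. Proof of Proposition V.2

By Theorem V.1, it suffices here and below to estimate $D(V)$. The lower bound is (5) with $r=\lambda$.

For the upper bound, let $\varphi(p)=\min\{1,H\sqrt p,H(1-p)\}$ with $H$ large. For $r\ne\lambda$, the ratio
$$
a_r(y\varphi)/y=\sup_p[\varphi(p)-\ell_r(p)/y]
$$
is at most 1 and tends to 0 as $y\downarrow0$. By dominated convergence, $\mathcal C(y\varphi)=y(w_\lambda+o(1))$. Hence
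$$
\limsup_{V\downarrow0}VD(V)\le\frac{\sigma^2w_\lambda}{2}\int_0^1\frac{1-p}{\varphi(p)}\,dp .
$$
The integral tends to $1/2$ as $H\to\infty$. ∎

### B.4. Proof of Proposition V.3

The fractions $\lambda-\Delta_n^-$ and $\lambda+\Delta_n^+$ are consecutive among those with denominator at most $n$. Their reduced denominators $q\le q'$ therefore satisfy [13, Chapter III]
$$
q+q'>n,\qquad \Delta_n^-+\Delta_n^+=\frac1{qq'} .
$$
Both denominators tend to infinity, so $n\Delta_n^\pm\to0$.

The fraction with denominator $q$ is within $1/(qq')$ of $\lambda$. This forces $q'\le q^{1+o(1)}$ if $\mu=2$, and $q'\le Cq$ if $\lambda$ is badly approximable. Consequently
$$
\Delta_n^\pm=n^{-2+o(1)}\ \text{ if }\mu=2,\qquad \Delta_n^\pm\asymp n^{-2}\ \text{ if }\lambda\text{ is badly approximable}. \tag{18}
$$

We also need
$$
\sum_{\lambda-\Delta_n^-<r<\lambda+\Delta_n^+}w_r\le Cn\,e^{-\alpha n}. \tag{19}
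$$
Every index $(j,k)$ counted here has $j>n$. Those with $|k-j\lambda|\le1$ contribute at most $C\sum_{j>n}je^{-\alpha j}$. The others have $j>1/\max(\Delta_n^-,\Delta_n^+)$, which exceeds any fixed multiple of $n$ when $n$ is large. The uniform exponential bound on $b$ makes their contribution $O(e^{-\alpha n})$.

**Upper bound in (i).** Let $N'=\lfloor N+C'\log N\rfloor$ and $z_n=e^{-\alpha(N'-n)}$. Define
$$
L(p)=\min\Big\{\Delta^+_{N'}(1-p),\ \min_{1\le n\le N'}(z_n+\Delta_n^-p)\Big\}.
$$
We bound its cost in three ranges of $r$.

- If $r\ge\lambda+\Delta_{N'}^+$, then $a_r(L)=0$.
- If $\lambda-\Delta_{N'}^-<r<\lambda+\Delta_{N'}^+$, then $a_r(L)\le1$, and (19) bounds the total weight.
- Otherwise, let $n$ be least with $\Delta_n^-\le\lambda-r$. Then $a_r(L)\le z_n$. The fractions assigned to $n$ have total weight at most $Cne^{-\alpha n}$. This follows from (19) at $n-1$ when $n\ge2$, and from $w<\infty$ when $n=1$.

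Hence $\mathcal C(L)\le CN'^2e^{-\alpha N'}\le V$ if $C'$ is large and $V$ is small.

For $p\in[z_{j-1},z_j]$ with $1\le j\le N'$, the inner minimum is at least $\Delta_j^-p$. Indeed $\Delta_n^-\ge\Delta_j^-$ for $n\le j$, and $z_n\ge p$ for $n>j$. For $p<z_0$, the inner minimum is at least $z_0$. Integrating gives $\mathcal Q(L)\le\frac{\sigma^2}{2}(1+F(N'))$.

**Lower bound in (i).** Fix $\nu>\mu$. For large $N$ we have $\Delta_n^\pm\ge N^{-\nu}$ for all $n\le N$. For $n$ at least some fixed $n_0$, the fractions $\lambda-\Delta_n^-$ and $\lambda+\Delta_n^+$ each have weight at least $e^{-\alpha n}/C$. By (9), every feasible profile then satisfies
$$
L(p)\le CVe^{\alpha n}+\min\{\Delta_n^-p,\ \Delta_n^+(1-p)\}.
$$
Put $p_n=N^{\nu+1}Ve^{\alpha n}$. Let $N''=\lfloor N-C''\log N\rfloor$, with $C''$ so large that $p_{N''+1}\le1/N$.

On $[p_n,p_{n+1}]$, for $n_0\le n\le N''$, we obtain $L(p)\le(1+C/N)\Delta_n^-p$. This interval contributes at least $(1-O(1/N))\,\alpha/\Delta_n^-$ to $\int(1-p)/L$.

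On $[1/N,1-1/N]$, we obtain $L(p)\le(1+C/N)\Delta_{N''}^+(1-p)$. This interval contributes at least $(1-O(1/N))/\Delta^+_{N''}$.

These intervals have disjoint interiors. The terms with $n<n_0$ are negligible because $F(x)\to\infty$. This proves (i).

**Part (ii).** By (18), $\sum_{n\le N}1/\Delta_n^-=N^{3+o(1)}$, and
$$
F(N\pm C\log N)=\alpha\sum_{n\le N}\frac1{\Delta_n^-}+O(N^{2+o(1)}).
$$
This gives (8). The badly approximable case follows from the second half of (18).

**Part (iii).** We have
$$
F(n)\le\frac{\alpha n}{\Delta_n^-}+\frac1{\Delta_n^+}\le F(2n).
$$
So $\limsup\log F(n)/\log n=\max(\mu^-+1,\mu^+)$, and (i) settles the case $\mu<\infty$.

If $\mu=\infty$, then for every $\nu$ there are infinitely many $n$ with $\min(\Delta_n^-,\Delta_n^+)\le n^{-\nu}$. For these $n$, (5) gives $D(e^{-2\alpha n})\ge n^\nu/C$. So the upper limit is infinite. ∎

### B.5. Proof of Proposition V.4

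By (3), a fraction with reduced denominator $q$ has $w_r\asymp q^{-\kappa-1}$.

**Lower bounds.** If $0<\nu<\mu$, infinitely many fractions satisfy $|\lambda-r|\le q^{-\nu}$. For $V=q^{-\nu-\kappa-1}$, (5) gives $D(V)\ge q^\nu/C$. So the upper exponent is at least $\nu/(\nu+\kappa+1)$.

For arbitrary small $V$, take $n=\lceil V^{-1/(\kappa+3)}\rceil$ and $r=\lambda-\Delta_n^-$. Then (5) gives
$$
D(V)\ge\frac{1}{C(\Delta_n^-+n^{-2})}.
$$
With (18), this proves the lower bounds for $\mu=2$ and for badly approximable $\lambda$.

**Upper bounds.** For $\mu=\infty$, use (5). Otherwise take $\nu\ge2$ such that $|\lambda-k/q|\ge q^{-\nu}/C$ for all fractions. Every $\nu>\mu$ qualifies, and so does $\nu=2$ when $\lambda$ is badly approximable.

Let $\epsilon\le1$. Fractions within $\epsilon$ of $\lambda$ have denominators at least $\epsilon^{-1/\nu}/C$. Distinct fractions with denominators in $[q,2q)$ are at least $1/(4q^2)$ apart, so at most $1+8\epsilon q^2$ of them lie within $\epsilon$ of $\lambda$. Sum over dyadic $q$, splitting the sum at $q=\epsilon^{-1/2}$. With $\omega=(\kappa+1)/\nu$, this gives
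$$
w^-(\epsilon)+w^+(\epsilon)\le C\epsilon^{\omega}+C\epsilon^{(\kappa+1)/2}\le C\epsilon^\omega .
$$
The last bound also holds for $\epsilon>1$, since $w<\infty$. By (3), for all real $u$,
$$
c(\lambda+u)-c(\lambda)-c'(\lambda)u\le C|u|^{1+\omega}.
$$

Choose $\tau\in(0,1)$ with $(1-\tau)(1+\omega)<1$, and let $L(p)=y\min(p^\tau,1-p)$. Since $\int_0^1L'=0$, Lemma IV.1(ii) gives
$$
\mathcal C(L)\le C\int_0^1|L'|^{1+\omega}\le Cy^{1+\omega}.
$$
Also $\mathcal Q(L)\le C/y$. Choosing $y$ so that $Cy^{1+\omega}=V$ yields
$$
D(V)\le CV^{-\nu/(\nu+\kappa+1)},
$$
which gives all the remaining upper bounds. ∎
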